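# Limits of Exact Tests for Shift-Share Designs with Independent Heteroskedastic Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Studentized randomization tests for shift-share designs are exact when shocks are symmetric, or when their distribution is known up to one scale parameter. We determine how far this guarantee extends when effects are homogeneous and shocks are independent, with known mean zero, more than two moments, and no atom at zero. Each sector's shock may have any distribution in a class closed under rescaling. A test is *exact* if its null rejection probability always equals the nominal level. An exact test that agrees asymptotically with the studentized test exists if and only if $s\mapsto\mathbb E[g_+^s]/\mathbb E[g_-^s]$ is the same function throughout the class. This covers any known skewed shape with unknown sector-specific scales. If the condition fails, there is a model with a relevant instrument in which every exact test has power equal to its size, against every alternative and for any number of sectors.

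## 1 Introduction

A shift-share instrument averages sector-level shocks using each region's exposure shares, as in Bartik (1991) and Autor et al. (2013). When identification comes from the shocks, inference depends on what is assumed about their distribution.

Adão et al. (2019) and Borusyak et al. (2022) provide standard errors that are justified when there are many small sectors. Borusyak and Hull (2023) provide randomization tests that are valid in finite samples, given knowledge of the assignment process. Alvarez, Ferman and Oliveira (2022) (henceforth, AFO) show that a studentized randomization test offers both guarantees. Their test is exact if the shock distribution is known up to a *common* scale (their Remark 1), or if shocks are independent and symmetric about a known point (their Remark 2). The first option permits skewness but requires the relative variances to be known. The second permits any heteroskedasticity but no skewness.

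In this paper, we ask which assumptions can replace symmetry when heteroskedasticity is unrestricted. We consider independent mean-zero shocks with more than two moments and no atom at zero. Each has an unknown distribution in a class $\mathcal P$ that is closed under rescaling. The answer depends only on the *asymmetry function*
$$r_P(s)=\frac{\mathbb E_P[g_+^s]}{\mathbb E_P[g_-^s]},\qquad 0<s<2,$$
where $g_+=\max(g,0)$ and $g_-=\max(-g,0)$. Symmetry is the case $r_P\equiv1$.

If all members of $\mathcal P$ share one asymmetry function, we construct an exact test that, with many small sectors, makes the same decision as the studentized test with probability approaching one. If two members have different asymmetry functions, no exact test is consistent: we construct a model in which the shift-share estimator converges at the usual rate, and yet every exact test has power equal to its size. We also derive the local power envelope of exact tests in a reduced-form model, and characterize when only trivial exact tests exist. For example, heteroskedastic normal shocks admit an exact test with no asymptotic loss, and so do heteroskedastic centered exponential shocks. If each shock may be of either type, every exact test is almost everywhere a coin toss.

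The lower bounds concern tests whose null rejection probability *equals* the nominal level for every first stage. Randomization tests have this property once ties are broken at random. Apart from Corollary 2, we make no claim about tests that are allowed to under-reject. The tests we construct are randomized, and all finite-sample results assume homogeneous effects, as in AFO.

Our results relate to a literature on the existence of exact tests. Bahadur and Savage (1956) rule out nontrivial tests of a mean over rich classes of distributions. Our impossibility result needs only two shapes, which may both have bounded support. Dutz and Zhang (2026) characterize the hypotheses that admit a randomization test based on a group of transformations, whereas we consider all exact tests. Halkiewicz (2026) obtains guarantees like those of AFO for fixed-effect regressions, again under symmetry. Pinelis (2009) constructs conservative tests for a known pattern of asymmetry, described by a function that in general changes with the scale. Romano and Wolf (2000), Voráček and Orabona (2025), and Martinez-Taboada and Ramdas (2026) combine finite-sample validity with large-sample precision for data with a known bound.

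Several of our tools are classical. The link between exact tests and bounded unbiased estimators of zero goes back to Lehmann and Scheffé (1950); see also Hoeffding (1977). Ghosh and Singh (1966) apply Wiener's Tauberian theorem to bounded completeness, and Zolotarev (1957) develops Mellin transforms for two-sided distributions.

## 2 Main results

### 2.1 Setting

There are $N$ regions and $J$ sectors. Outcomes and instruments are
$$\boldsymbol Y=\beta\boldsymbol X+\boldsymbol\epsilon,\qquad \boldsymbol Z=\boldsymbol Sg,$$
where $\boldsymbol S$ is the $N\times J$ exposure matrix and $g\in\mathbb R^J$ contains the shocks. Unless stated otherwise, we condition on $(\boldsymbol S,\boldsymbol\epsilon)$. We test $\beta=b$ at level $\alpha\in(0,1)$.

Let $a=\boldsymbol S'(\boldsymbol Y-b\boldsymbol X)$. Under the null, $a=\boldsymbol S'\boldsymbol\epsilon$ is nonrandom. The null-imposed statistic of AFO is
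$$\hat T_1=\frac{\sum_ja_jg_j}{(\sum_ja_j^2g_j^2)^{1/2}},$$
with $0/0=0$. Let $\mathcal R$ be either $(z_\alpha,\infty)$ or $\{t:|t|>z_{\alpha/2}\}$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. Under the conditions of their Proposition 2, the simulated distribution of AFO converges to a standard normal. Our large-sample benchmark is therefore the test $\mathbf 1\{\hat T_1\in\mathcal R\}$.

A test is a Borel function $\phi(g,\boldsymbol S,\boldsymbol X,\boldsymbol Y)\in[0,1]$, which gives the probability of rejecting.

**Definition 1.** A test is *$\mathcal P$-exact* if
$$\mathbb E\,\phi\big(g,\boldsymbol S,x(g),b\,x(g)+\boldsymbol\epsilon\big)=\alpha\tag{1}$$
for every $\boldsymbol S$ and $\boldsymbol\epsilon$, every Borel first stage $x:\mathbb R^J\to\mathbb R^N$, and all independent shocks $g_j\sim P_j$ with $P_1,\ldots,P_J\in\mathcal P$.

If the test depends on $(\boldsymbol X,\boldsymbol Y)$ only through $\boldsymbol Y-b\boldsymbol X$, as in Assumption 2 of AFO, the first stage plays no role in (1).

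**Assumption 1** (Shock class). The class $\mathcal P$ is nonempty. For some $p>2$, every $P\in\mathcal P$ has mean zero, a finite $p$-th absolute moment, and no atom at zero. If the law of $\xi$ is in $\mathcal P$, so is the law of $\sigma\xi$ for every $\sigma>0$.

The function $r_P$ is unchanged by rescaling, and a zero mean is equivalent to $r_P(1)=1$. Asymptotic inference thus uses the value of $r_P$ at one point. We will show that adding exactness requires knowledge of the whole function.

### 2.2 Exact tests when the asymmetry is known

#### 2.2.1 Finite-sample results

Suppose the researcher guesses a shape $F_j$ for each shock, with mean zero and finite positive variance. Draw $\xi_j^*\sim F_j$, independently of each other and of the data, and define
$$\tilde g_j=\omega_jg_j,\qquad \omega_j=\frac{2|\xi_j^*|\,\mathbf 1\{g_j\xi_j^*<0\}}{\mathbb E|\xi_j^*|}.\tag{2}$$
Since $F_j$ has mean zero, $\mathbb E[\tilde g_j\mid g_j]=g_j$ whether or not the guess is right. If it is right up to scale, $\tilde g_j$ is symmetric. This is a multiplicative version of von Neumann's (1951) method for obtaining a fair coin from a biased one.

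**Algorithm 1**

1. Construct $\tilde g$ as in (2).
2. Run the sign-change test of AFO with $\tilde g$ in place of $g$, keeping $a$ fixed and breaking ties at random.

Algorithm 1 is simple, but it adds noise to the shocks. Averaging out that noise destroys symmetry. If we truncate before averaging, however, we obtain bounded variables whose mean is exactly zero. The next lemma shows that this is enough.

**Lemma 1.** *There are numbers $\tau_n\downarrow0$ and Borel functions $\psi_{n,J}:[-\tau_n,\tau_n]^J\to[0,1]$, for $n,J\ge1$, with the following properties.*

*(i) If $y_1,\ldots,y_J$ are independent, have mean zero, and take values in $[-\tau_n,\tau_n]$, then $\mathbb E\,\psi_{n,J}(y)=\alpha$.*

*(ii) Write $A=\sum_jy_j$ and $Q=\sum_jy_j^2$. If $1/n\le Q\le n$ and $\operatorname{dist}(A/\sqrt Q,\partial\mathcal R)\ge1/n$, then*
$$\big|\psi_{n,J}(y)-\mathbf 1\{A/\sqrt Q\in\mathcal R\}\big|\le1/n.$$

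The proof is in Appendix A.1.1. Note that $\tau_n$ does not depend on $J$. For $a\ne0$, let $w=a/\|a\|$ and $\rho=\max_j|w_j|$. Write $[x]_\tau=\max\{-\tau,\min(x,\tau)\}$.

**Algorithm 2**

1. Let $n$ be the largest integer with $\tau_n\log(1/\rho)\ge1$. If there is none, or if $a=0$, use Algorithm 1.
2. Compute $y_j=\mathbb E_*[w_j\tilde g_j]_{\tau_n}$, where $\mathbb E_*$ averages the truncated value over $\xi_j^*$ with the data held fixed.
3. Reject with probability $\psi_{n,J}(y)$.

**Proposition 1.** *Suppose that shocks are independent and that, for each $j$, one of the following holds:*

*(i) $g_j=\sigma_j\xi_j$, with $\xi_j\sim F_j$ and $\sigma_j>0$;*

*(ii) the law of $g_j$ and $F_j$ are both symmetric about zero;*

*(iii) $g_j$ has mean zero, finite positive variance, and asymmetry function $r_{F_j}$.*

*Then, under the null, Algorithms 1 and 2 reject with probability exactly $\alpha$, for every $J$, $\boldsymbol S$, $\boldsymbol\epsilon$ and first stage.*

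The proof is in Appendix A.1.2. By conditioning, case (i) also covers random scales that are dependent across sectors, provided they are independent of the $\xi_j$.

#### 2.2.2 Asymptotic results

We now consider a sequence of models indexed by $J$. We do not require that the null holds, that effects are homogeneous, or that the guesses are right. In particular, $w$ may be random.

**Assumption 2** (Regular sequence). We have $a\neq0$ with probability approaching one, and $\rho\overset{p}{\to}0$. For some $p>2$, the following are $O_p(1)$:
$$\sum_jw_j^2|g_j|^p,\qquad\Big(\sum_jw_j^2g_j^2\Big)^{-1},\qquad\operatorname{dist}(\hat T_1,\partial\mathcal R)^{-1}.$$

Under the null with homogeneous effects, it suffices that $\rho\to0$ and that shocks are independent with mean zero, bounded $p$-th moments, and variances bounded away from zero. The three bounds then follow from Markov's inequality, the law of large numbers, and Lyapunov's central limit theorem.

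**Proposition 2.** *Suppose that Assumption 2 holds and that, for some $p>2$ and $K<\infty$, all guesses satisfy $\mathbb E|\xi_j^*|^p\le K(\mathbb E|\xi_j^*|)^p$. Then the test $\phi$ of Algorithm 2 satisfies*
$$\mathbb E\big|\phi-\mathbf 1\{\hat T_1\in\mathcal R\}\big|\to0.\tag{3}$$

The proof is in Appendix A.1.3. Along regular sequences, Algorithm 2 therefore has the same limiting size and power as the benchmark, even if the guesses are wrong. For independent shocks, the single unknown scale in Remark 1 of AFO can be replaced by $J$ unknown scales at no first-order cost.

**Remark 1.** Algorithm 2 is meant to establish what is attainable. The thresholds $\tau_n$ come from an approximation argument, and we do not claim that they are useful at the sample sizes found in applications.

### 2.3 Lower bounds when the asymmetry is not known

#### 2.3.1 Finite-sample results

Our main lower bound shows that a second asymmetry function cannot be accommodated.

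**Proposition 3.** *Suppose that Assumption 1 holds and that $r_P\ne r_{P'}$ for some $P,P'\in\mathcal P$. Then there are a scale mixture $G$ of $P$ with finite $p$-th moment, and a function $u$, such that*
$$|u|\le\tfrac12,\qquad\mathbb E_G[u(g)]=0,\qquad\gamma:=\mathbb E_G[g\,u(g)]>0,$$
*and such that the following holds. Let $(g_j,d_j)$ be iid, with $g_j\sim G$, $d_j\in\{-1,1\}$ and $\mathbb E[d_j\mid g_j]=u(g_j)$. Let*
$$\boldsymbol X=\boldsymbol Sd,\qquad\boldsymbol Y=\beta\boldsymbol X+\boldsymbol\epsilon.\tag{4}$$
*Then every $\mathcal P$-exact test rejects with probability exactly $\alpha$, for every $\beta\in\mathbb R$ and every $N$, $J$, $\boldsymbol S$ and $\boldsymbol\epsilon$.*

In (4), the treatment is a shift-share average of sector-level variables $d_j$, which are instrumented by $g_j$. The instrument is exogenous, and $\mathbb E[\boldsymbol Z'\boldsymbol X]=\gamma\sum_{i,j}s_{ij}^2$. For instance, let $\boldsymbol S=I_J$ and let the errors be uniformly bounded. Then $\boldsymbol Z'\boldsymbol X/J\overset p\to\gamma$ and $\boldsymbol Z'\boldsymbol\epsilon=O_p(\sqrt J)$. The shift-share estimator is $\sqrt J$-consistent, and $|\hat T_1|$ diverges whenever $\beta\ne b$. Nevertheless, a confidence set obtained by inverting exact tests covers every false value with probability $1-\alpha$.

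The proof is in Appendix A.1.4. Exactness is a system of linear equalities, so it extends from $\mathcal P$ to *signed* mixtures of its members. With two asymmetry functions, we can form a nonzero signed mixture that vanishes on the negative axis and still has mean zero. We then mix it repeatedly over a Pareto scale with infinite mean. The heavy tails cancel at each step, and after finitely many steps the mean is no longer zero.

Together, the three propositions give a characterization.

**Corollary 1.** *Under Assumption 1, the following are equivalent.*

*(a) All members of $\mathcal P$ have the same asymmetry function.*

*(b) Some $\mathcal P$-exact test satisfies (3) along every regular sequence.*

*(c) Some $\mathcal P$-exact test rejects with probability approaching one along every regular sequence with $\hat T_1\overset p\to+\infty$.*

A test that keeps the exactness of the sign-change test cannot even be made conservative for one skewed shape of unknown orientation without suffering the same loss.

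**Corollary 2.** *Let $F$ be asymmetric, with mean zero, more than two moments, and no atom at zero. Suppose that a test satisfies (1) for all independent symmetric shocks. Suppose also that it satisfies (1) with "$\le$" whenever $g_j=\sigma_j\xi_j$, with $\xi_j$ iid $F$ and $\sigma_j\in\mathbb R\setminus\{0\}$. Then it has power $\alpha$ against every $\beta$ in a model of the form (4), with $\gamma>0$ and $G$ a scale mixture of $F$.*

Both corollaries are proved in Appendix A.1.5.

Proposition 3 uses a particular first stage. For some classes, exact tests cannot use the data at all. Define
$$m_P^\pm(t)=\mathbb E_P\big[|g|^{it}\mathbf 1\{\pm g>0\}\big],\qquad t\in\mathbb R.$$
Call a test *trivial* if, for every $\boldsymbol S$, $\boldsymbol\epsilon$ and first stage, the integrand in (1) equals $\alpha$ for Lebesgue-almost every $g$.

**Proposition 4.** *Under Assumption 1, all $\mathcal P$-exact tests are trivial if and only if, for every $t\in\mathbb R$, there are $P,P'\in\mathcal P$ with*
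$$m_P^+(t)\,m_{P'}^-(t)\ne m_P^-(t)\,m_{P'}^+(t).\tag{5}$$

The proof is in Appendix A.1.6. If $\boldsymbol X=x(g)$ and $(g,\boldsymbol\epsilon)$ has a density, then so does $(g,\boldsymbol Y-b\boldsymbol X)$, and a trivial test has power $\alpha$ against every $\beta$. This includes the reduced form $\boldsymbol X=\boldsymbol Z$. Appendix A.2 verifies (5) for normal and centered exponential shocks.

#### 2.3.2 Asymptotic results

We finally measure the cost of exactness in a standard reduced-form model. Let $\mathcal U$ be the space of bounded Borel functions $h$ with $\mathbb E_P[h(g)]=0$ for all $P\in\mathcal P$. Let $G$ be a scale mixture of a member of $\mathcal P$, with finite variance $\sigma_G^2$. Define
$$\kappa(\mathcal P,G)=\sup_{h\in\mathcal U}\operatorname{corr}_G(h(g),g),$$
where the correlation is taken to be zero if $h=0$ almost surely.

**Proposition 5** (Power envelope). *Suppose that Assumption 1 holds. Let $\boldsymbol S=I_J$ and $\boldsymbol X=\boldsymbol Z=g$, with $g_j$ iid $G$. Let $\boldsymbol\epsilon\sim N(0,I_J)$ be independent of $g$, and let $\beta=b+\delta/(\sigma_G\sqrt J)$ with $\delta>0$. Then*
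$$\sup_{\phi\ \mathcal P\text{-exact}}\ \limsup_{J\to\infty}\ \mathbb E\,\phi=\Phi\big(\delta\,\kappa(\mathcal P,G)-z_\alpha\big).$$
*Moreover, $\kappa(\mathcal P,G)=1$ for all such $G$ if and only if all members of $\mathcal P$ have the same asymmetry function.*

The one-sided benchmark has limiting power $\Phi(\delta-z_\alpha)$, so $\kappa^2$ is the best relative efficiency of an exact test. The proof, in Appendix A.1.7, adapts the projection argument of semiparametric testing (Choi et al., 1996) to signed measures.

**Remark 2.** Definition 1 lets each sector have its own member of $\mathcal P$. It does not cover assumptions that link sectors, such as the iid assumption behind permutation tests. If the shocks have an unknown common mean, the null hypothesis is larger, so our impossibility results still apply. Our constructions do require a known mean.

## 3 Conclusions

For independent shocks with known mean and unrestricted scales, and under Assumption 1, the finite-sample and asymptotic guarantees of AFO can be combined precisely when the asymmetry function is known. Symmetry is one way of knowing it, and a known skewed shape is another. If even two asymmetry functions are possible, every exact test is powerless in some model where the shift-share estimator converges at the usual rate. We leave open whether a known skewed shape still suffices when the common mean is unknown.

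## A Appendix

### A.1 Proof of main results

Throughout, $W$ is a standard normal variable, and measures are finite, signed and Borel. For a measure $\mu$ on $\mathbb R$, let $\mu^+$ be its restriction to $(0,\infty)$. Let $\mu^-$ be its restriction to $(-\infty,0)$, reflected onto $(0,\infty)$. We write $|\mu|$ for the total variation measure.

For $\pi$ on $(0,\infty)$, let $\mu\star\pi$ be the image of $\mu\otimes\pi$ under multiplication. Then $(\mu\star\pi)^\pm=\mu^\pm\star\pi$. For a measure $D$ on $(0,\infty)$, write $\hat D(s)=\int x^sD(dx)$. This transform turns $\star$ into a product wherever the integrals converge absolutely.

#### A.1.1 Proof of Lemma 1

Let $\mathcal H$ be the space of real continuous functions on $[-\infty,\infty]\times[0,\infty]$ that vanish when the second argument is $\infty$, with the supremum norm. Put $\bar H(v)=\mathbb E\,H(\sqrt vW,v)$.

Call $H\in\mathcal H$ *good* if, for every $\eta>0$, there is $\tau>0$ with the following property. For every $J$, some Borel function $\Psi$ on $[-\tau,\tau]^J$ has mean zero whenever its arguments are independent with mean zero, and satisfies
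$$|\Psi(y)-H(A,Q)+\bar H(Q)|\le\eta\quad\text{for all }y.\tag{6}$$
Good functions form a closed linear subspace of $\mathcal H$.

*Step 1: a family of good functions.* Let $H(x,v)=f(x)e^{-\lambda v}$ with $\lambda\ge1$. Suppose $f$ is real and $f'(x)=\int e^{itx}k(t)\,dt$, where $k$ is smooth and supported in $[-B,B]$. Then
$$H(A,Q)-\bar H(Q)=\int\frac{e^{itA-\lambda Q}-e^{-(\lambda+t^2/2)Q}}{it}\,k(t)\,dt.\tag{7}$$
We use a variant of the product device of McLeish (1974). Put
$$\theta_t(y)=e^{ity-\lambda y^2}-ity,\qquad\zeta_t(y)=e^{-(\lambda+t^2/2)y^2},$$
and
$$\Psi(y)=\operatorname{Re}\int\frac{e^{itA-\lambda Q}-\prod_j\theta_t(y_j)}{it}\,k(t)\,dt.\tag{8}$$

Let $C=B^2+\lambda$. Take $\tau$ small enough that $B\tau\le1$, that $2CB\tau\le1/2$, and that $\zeta_t(y)\ge1/2$ for $|t|\le B$ and $|y|\le\tau$. We have
$$\theta_t(y)-\zeta_t(y)=e^{-\lambda y^2}\big(e^{ity}-ity-e^{-t^2y^2/2}\big)+ity\big(e^{-\lambda y^2}-1\big).$$
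In this range, Taylor's theorem bounds its modulus by $|ty|^3+\lambda|t||y|^3\le C|t|\tau y^2$. Thus $|\theta_t(y)/\zeta_t(y)-1|\le2C|t|\tau y^2$. Using $|\prod_j(1+c_j)-1|\le e^{\sum_j|c_j|}-1$, we get
$$\Big|\prod_j\theta_t(y_j)-\prod_j\zeta_t(y_j)\Big|\le e^{-\lambda Q}\big(e^{2C|t|\tau Q}-1\big)\le2C|t|\tau\,Qe^{-Q/2}\le2C|t|\tau.$$
Hence (7) and (8) differ by at most $2C\tau\int|k|$, uniformly in $J$ and $y$. This gives (6) for small $\tau$.

For fixed $J$, the integrand in (8) is bounded in $(t,y)$. If the $y_j$ are independent with mean zero, then
$$\mathbb E\prod_j\theta_t(y_j)=\prod_j\mathbb E\,e^{ity_j-\lambda y_j^2}=\mathbb E\,e^{itA-\lambda Q}.$$
Fubini's theorem gives $\mathbb E\,\Psi(y)=0$. So $H$ is good.

*Step 2: all functions in $\mathcal H$ are good.* The derivatives allowed in Step 1 are dense in real $L^1(\mathbb R)$. Their antiderivatives are therefore uniformly dense in $C[-\infty,\infty]$. By the Stone–Weierstrass theorem, the products $f(x)e^{-\lambda v}$, with $f\in C[-\infty,\infty]$ and $\lambda\in\{1,2,\ldots\}$, span a dense subspace of $\mathcal H$.

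*Step 3: the test.* Fix $n$. Choose a continuous $f:\mathbb R\to[0,1]$ that equals $\mathbf 1_{\mathcal R}$ at distance at least $1/n$ from $\partial\mathcal R$ and satisfies $\mathbb Ef(W)=\alpha$. A suitable convex combination of a lower and an upper approximation to $\mathbf 1_{\mathcal R}$ has these properties. Choose a continuous $\chi$ with values in $[0,1]$, equal to one on $[1/n,n]$ and to zero outside $[1/(2n),2n]$.

The function $H(x,v)=\chi(v)\{f(x/\sqrt v)-\alpha\}$ belongs to $\mathcal H$, takes values in $[-\alpha,1-\alpha]$, and has $\bar H=0$. Take $\tau_n$ and $\Psi$ from (6) with $\eta=\min(\alpha,1-\alpha)/(2n)$, and set
$$\psi_{n,J}=\alpha+\Big(1-\frac1{2n}\Big)\Psi.$$
This function takes values in $[0,1]$ and satisfies (i). It is within $1/(2n)+\eta\le1/n$ of $\alpha+H(A,Q)$, which gives (ii). Decreasing $\tau_n$ preserves both properties, so we may take $\tau_n\downarrow0$. ∎

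#### A.1.2 Proof of Proposition 1

Let $P_j$ be the law of $g_j$, and let $\mu$ be the law of $\tilde g_j\,\mathbb E|\xi_j^*|/2$. By (2), $\mu^+=P_j^+\star F_j^-$ and $\mu^-=P_j^-\star F_j^+$.

In case (i), both measures equal $F_j^+\star F_j^-$ rescaled by $\sigma_j$. In case (ii), they are equal because $P_j^+=P_j^-$ and $F_j^+=F_j^-$. In case (iii), their transforms agree on $(0,2)$. After taking logarithms these are two-sided Laplace transforms, so the measures are again equal. The $\tilde g_j$ are therefore independent and symmetric.

Under the null, $a$ is nonrandom. A randomization test with random tie-breaking has rejection probability $\alpha$ when the law of the data is invariant under the group (Lehmann and Romano, 2005, Theorem 15.2.1). This proves the claim for Algorithm 1.

In Algorithm 2, $w$ and the choice in step 1 are nonrandom. Each $y_j$ is then a function of $g_j$ alone and is bounded by $\tau_n$. It has mean zero because $[\cdot]_{\tau_n}$ is odd and $\tilde g_j$ is symmetric. Lemma 1(i) applies. ∎

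#### A.1.3 Proof of Proposition 2

By Jensen's inequality, both moment conditions remain true when $p$ is lowered. We may therefore use the same $p>2$ in both. Since $\rho\overset p\to0$, the integer $n$ exists with probability approaching one, and $n\overset p\to\infty$.

Put $x_j=w_jg_j$. We have $\mathbb E_*(\omega_jx_j)=x_j$, $\mathbb E_*\omega_j^p\le2^pK$, and $|x-[x]_\tau|\le\tau^{1-p}|x|^p$. Since $\tau_n^{-1}\le\log(1/\rho)$,
$$\sum_j|y_j-x_j|\le2^pK\,\{\log(1/\rho)\}^{p-1}\rho^{p-2}\sum_jw_j^2|g_j|^p=o_p(1).$$
Thus $A=\sum_jx_j+o_p(1)$ and $\sqrt Q=\|x\|+o_p(1)$. Assumption 2 and Jensen's inequality show that $\|x\|$ and $1/\|x\|$ are $O_p(1)$. Hence $1/n\le Q\le n$ with probability approaching one, and
$$|A/\sqrt Q-\hat T_1|=o_p(1)\,(1+|\hat T_1|).$$

Let $\Delta=\operatorname{dist}(\hat T_1,\partial\mathcal R)$. Since $\partial\mathcal R$ is bounded and $1/\Delta=O_p(1)$, we have $(1+|\hat T_1|)/\Delta=O_p(1)$. So, with probability approaching one, $|A/\sqrt Q-\hat T_1|\le\Delta/2$ and $\Delta/2\ge1/n$. Lemma 1(ii) then gives $|\phi-\mathbf 1\{\hat T_1\in\mathcal R\}|\le1/n$. Bounded convergence yields (3). ∎

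#### A.1.4 Proof of Proposition 3

Let $\mathcal M$ be the set of measures $\mu$ with $\int h\,d\mu=0$ for all $h\in\mathcal U$, where $\mathcal U$ is defined in Section 2.3.2. It is a linear space, contains $\mathcal P$, and is closed in total variation. By Assumption 1, $h\in\mathcal U$ implies $h(\sigma\,\cdot)\in\mathcal U$ for $\sigma>0$. Fubini's theorem then gives
$$\mu\in\mathcal M\ \Longrightarrow\ \mu\star\pi\in\mathcal M\quad\text{for every measure }\pi\text{ on }(0,\infty).\tag{9}$$

*Step 1: exactness extends to $\mathcal M$.* Fix a $\mathcal P$-exact test, together with $\boldsymbol S$, $\boldsymbol\epsilon$ and a first stage. Let $\phi_0(g)$ be the integrand in (1). We claim that
$$\int(\phi_0-\alpha)\,d\mu_1\cdots d\mu_J=0\quad\text{for all }\mu_1,\ldots,\mu_J\in\mathcal M.\tag{10}$$
This holds when all factors are in $\mathcal P$. Suppose it holds whenever the first $l-1$ factors are in $\mathcal M$ and the others are in $\mathcal P$. Integrating out every coordinate except the $l$-th gives a bounded Borel function whose integral against each member of $\mathcal P$ is zero. That function belongs to $\mathcal U$, so its integral against any $\mu_l\in\mathcal M$ is also zero. Induction proves (10).

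*Step 2: a measure on the positive axis.* By (9),
$$D_0=P\star(P')^--P'\star P^-$$
belongs to $\mathcal M$. It has no atom at zero, and its parts on the negative axis cancel. Hence
$$D_0=P^+\star(P')^--(P')^+\star P^-\tag{11}$$
is a measure on $(0,\infty)$ with $\int x^p\,d|D_0|<\infty$. Its transform
$$\hat D_0(s)=\mathbb E_P[g_+^s]\,\mathbb E_{P'}[g_-^s]-\mathbb E_{P'}[g_+^s]\,\mathbb E_P[g_-^s]$$
is analytic on the strip $0<\operatorname{Re}s<p$. It vanishes at $s=1$ because both laws have mean zero. It is not identically zero because $r_P\ne r_{P'}$. The zero at $s=1$ therefore has finite order $k\ge1$.

*Step 3: removing the zero.* Let $\Pi$ be the probability measure with density $\sigma^{-2}$ on $(1,\infty)$. Suppose $D$ is a measure on $(0,\infty)$ with $\int x^p\,d|D|<\infty$ and $\hat D(1)=0$. The finite measure $D\star\Pi$ has density
$$y^{-2}\int_{x<y}x\,D(dx)=-y^{-2}\int_{x\ge y}x\,D(dx).$$
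The second expression gives
$$\int y^p\,d|D\star\Pi|\le\int x\int_0^xy^{p-2}\,dy\;|D|(dx)=\frac1{p-1}\int x^p\,d|D|<\infty.$$
The transform of $D\star\Pi$ is thus analytic on $0<\operatorname{Re}s<p$. It equals $\hat D(s)/(1-s)$ for $0<\operatorname{Re}s<1$, and hence on the whole strip.

We can apply this argument $k$ times, setting $D_l=D_{l-1}\star\Pi$, because $\hat D_0(s)/(1-s)^l$ vanishes at $s=1$ for $l<k$. We obtain a measure on $(0,\infty)$ with
$$D_k\in\mathcal M,\qquad\int x^p\,d|D_k|<\infty,\qquad\int x\,dD_k\ne0.$$

*Step 4: the law $G$ and the function $u$.* Let $c$ be the total mass of $|D_k|$, and define
$$G=c^{-1}P\star|D_k|,\qquad\nu=D_k\star P^+.$$
Both belong to $\mathcal M$ by (9). The law $G$ is a scale mixture of $P$, with finite $p$-th moment and mean zero. Since $|\nu|\le|D_k|\star P^+\le cG$, the density $d\nu/dG$ has a bounded version. Also,
$$\int x\,d\nu=\mathbb E_P[g_+]\int x\,dD_k\ne0.$$
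Let $u$ be a multiple of $d\nu/dG-\nu(\mathbb R)$, chosen so that $|u|\le1/2$ and $\mathbb E_G[g\,u(g)]>0$. Then $\mathbb E_G[u(g)]=0$, and both $(1+u)G$ and $(1-u)G$ are probability measures in $\mathcal M$.

*Step 5: the rejection probability.* In model (4), $\mathbb P(d_j=1)=1/2$. Given $d$, the shocks are therefore independent with laws $(1+d_ju)G$, while $\boldsymbol X$ and $\boldsymbol Y$ are constant. Apply (10) to these laws, with the constant first stage $x(g)=\boldsymbol Sd$ and the error vector $\boldsymbol\epsilon+(\beta-b)\boldsymbol Sd$. This gives $\mathbb E[\phi\mid d]=\alpha$. ∎

#### A.1.5 Proofs of Corollaries 1 and 2

For Corollary 1, suppose (a) holds, and use one fixed member of $\mathcal P$ as the guess for every sector. Propositions 1 and 2 give (b). Clearly (b) implies (c).

If (a) fails, take model (4) with $\boldsymbol S=I_J$, $\boldsymbol\epsilon=0$ and $\beta=b+1$. Then $w_j=d_j/\sqrt J$. By the law of large numbers, $\hat T_1/\sqrt J\overset p\to\gamma/\sigma_G>0$ and Assumption 2 holds. Every $\mathcal P$-exact test rejects with probability $\alpha$, so (c) fails.

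For Corollary 2, fix $|\sigma_1|,\ldots,|\sigma_J|$. Averaging over the $2^J$ sign patterns of $\sigma$ gives independent symmetric shocks. The $2^J$ rejection probabilities are at most $\alpha$ and average to $\alpha$, so each equals $\alpha$. The test is thus exact for the class of laws of $\sigma\xi$, with $\xi\sim F$ and $\sigma\ne0$.

This class satisfies Assumption 1, and its asymmetry functions are $r_F$ and $1/r_F$. They differ, since $r_F\equiv1$ would imply $F^+=F^-$. Proposition 3 applies. ∎

#### A.1.6 Proof of Proposition 4

We use Wiener's theorem: a closed translation-invariant subspace of $L^1(\mathbb R)$ whose Fourier transforms have no common zero is all of $L^1(\mathbb R)$ (Rudin, 1991, Theorem 9.4). In this proof we allow complex measures in $\mathcal M$, by taking real and imaginary parts. Statements (9) and (10) require only Assumption 1.

Suppose the condition holds. Let $V$ consist of the $f\in L^1(\mathbb R)$ for which the image of $f(y)\,dy$ under $y\mapsto e^y$ belongs to $\mathcal M$. This subspace is closed, and it is translation invariant by (9).

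For any $P,P'\in\mathcal P$, take $D_0$ from (11) and mix it over a standard lognormal scale. This yields $f\in V$ with
$$\int e^{ity}f(y)\,dy=e^{-t^2/2}\big\{m_P^+(t)m_{P'}^-(t)-m_P^-(t)m_{P'}^+(t)\big\}.$$
By (5), these transforms have no common zero. Hence $\mathcal M$ contains every absolutely continuous measure on $(0,\infty)$.

The measure $P'\star P^+-P\star(P')^+\in\mathcal M$ is the reflection of $D_0$, so the same argument applies on $(-\infty,0)$. By (10), $\phi_0-\alpha$ integrates to zero over every bounded rectangle. It therefore vanishes almost everywhere.

Conversely, suppose (5) fails at some $t$ for all pairs. The vectors $(m_P^+(t),m_P^-(t))$ then span at most one dimension of $\mathbb C^2$. So some $(c_+,c_-)\ne0$ satisfies $c_+m_P^+(t)+c_-m_P^-(t)=0$ for all $P\in\mathcal P$. The real and imaginary parts of
$$x\mapsto|x|^{it}\big(c_+\mathbf 1\{x>0\}+c_-\mathbf 1\{x<0\}\big)$$
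belong to $\mathcal U$, and one of them, say $h$, is not almost everywhere zero. For small $\eta>0$, the test $\alpha+\eta h(g_1)$ is exact and nontrivial. ∎

#### A.1.7 Proof of Proposition 5

Write $q(x)=x/\sigma_G$ and $e=\boldsymbol Y-bg$. By (9), $G\in\mathcal M$, so every $h\in\mathcal U$ has mean zero under $G$. Thus $\kappa=\kappa(\mathcal P,G)$ is the norm of the projection of $q$ onto the closure of $\mathcal U$ in $L^2(G)$. Let $v$ be the residual of this projection. Then
$$vG\in\mathcal M,\qquad\mathbb E_Gv=0,\qquad\mathbb E_Gv^2=\mathbb E_G[vq]=1-\kappa^2.$$

*Upper bound.* Let $\mathbb E_0$ denote expectation under $\beta=b$. Define
$$L_J=\exp\Big(\frac\delta{\sqrt J}\sum_je_jq(g_j)-\frac{\delta^2}{2J}\sum_jq(g_j)^2\Big),\qquad\tilde L_J=\prod_j\Big(1+\frac{\delta e_jv(g_j)}{\sqrt J}\Big).$$
The first is the likelihood ratio of the alternative. The second may be negative. Given $e$, the measures $(1+\delta e_jv/\sqrt J)G$ belong to $\mathcal M$ and have total mass one. So (10), with first stage $x(g)=g$, gives $\mathbb E_0[\phi\tilde L_J]=\alpha$ for every exact test. For any $c>0$, it follows that
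$$\mathbb E_0[\phi L_J]\le c\alpha+\mathbb E_0(L_J-c\tilde L_J)_+.\tag{12}$$

Under the null, the variables $e_jv(g_j)$ are iid with mean zero and finite variance, so $\max_j|e_jv(g_j)|=o_p(\sqrt J)$. A second-order expansion of the logarithm and the central limit theorem give
$$(\tilde L_J,L_J)\overset d\to\big(\tilde L,\ \tilde L\,e^{\delta\kappa W-\delta^2\kappa^2/2}\big),\qquad\tilde L=e^{\delta V-\delta^2(1-\kappa^2)/2},$$
where $V\sim N(0,1-\kappa^2)$ is independent of $W$.

The sequence $\tilde L_J$ is uniformly integrable because $\mathbb E_0\tilde L_J^2\le e^{\delta^2}$. So is $L_J$, because it is nonnegative and has the same mean as its limit. The right side of (12) therefore converges to
$$c\alpha+\mathbb E\big(e^{\delta\kappa W-\delta^2\kappa^2/2}-c\big)_+.$$
For $c=e^{\delta\kappa z_\alpha-\delta^2\kappa^2/2}$, this equals $\Phi(\delta\kappa-z_\alpha)$.

*Attainability.* If $\kappa=0$, use $\phi\equiv\alpha$. Otherwise take $h\in\mathcal U$ with $|h|\le1$ and $\mathbb E_Gh^2>0$. Choose $n$ as in Algorithm 2, with $\mathcal R=(z_\alpha,\infty)$, and reject with probability $\psi_{n,J}(y)$, where now $y_j=w_jh(g_j)$. If $n$ is undefined, reject with probability $\alpha$. Since $|y_j|\le\rho\le1/\log(1/\rho)\le\tau_n$, Lemma 1(i) shows that this test is $\mathcal P$-exact.

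Under the alternative, $a_j=e_j=\epsilon_j+\delta q(g_j)/\sqrt J$ and $\max_j|e_j-\epsilon_j|=o_p(1)$. Hence $\rho\overset p\to0$, $Q\overset p\to\mathbb E_Gh^2$, and
$$A/\sqrt Q\overset d\to N\big(\delta\operatorname{corr}_G(h(g),g),1\big).$$
By Lemma 1(ii), the power converges to $\Phi(\delta\operatorname{corr}_G(h(g),g)-z_\alpha)$. Taking the supremum over $h$ gives the envelope.

*The case $\kappa=1$.* Suppose all members of $\mathcal P$ have the same asymmetry function, and use one of them as the guess in (2). By Appendix A.1.2, the function $h_\tau(g)=\mathbb E_*[\tilde g]_\tau$ belongs to $\mathcal U$. It satisfies $|h_\tau(g)|\le|g|$, and $h_\tau(g)\to g$ as $\tau\to\infty$. Dominated convergence gives $\kappa=1$.

Otherwise, take $G$ and $u$ from Proposition 3. In $L^2(G)$, the function $u$ is orthogonal to $\mathcal U$ but not to $q$. So $q$ is outside the closure of $\mathcal U$, and $\kappa<1$. ∎

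### A.2 Examples of shock distributions

We verify condition (5) in two examples. Let $F$ be the law of a standard exponential variable minus one. Then
$$m_F^+(t)=e^{-1}\Gamma(1+it),\qquad m_F^-(t)=e^{-1}\int_0^1x^{it}e^x\,dx.$$
We have $|(1+it)\Gamma(1+it)|=|\Gamma(2+it)|\le1$. Expanding $e^x$ gives
$$\operatorname{Re}\Big[(1+it)\int_0^1x^{it}e^x\,dx\Big]=\sum_{k\ge0}\frac1{k!}\,\frac{k+1+t^2}{(k+1)^2+t^2}>1.$$
Therefore $|m_F^+(t)|<|m_F^-(t)|$ for every $t$.

**Normal or exponential shocks.** For the standard normal law $P$,
$$m_P^+(t)=m_P^-(t)=\frac{2^{it/2}\,\Gamma((1+it)/2)}{2\sqrt\pi}\ne0.$$
So (5) holds for the pair $(P,F)$ at every $t$.

**Exponential shocks with unknown direction of skewness.** If $P$ is the reflection of $F$, the two sides of (5) for the pair $(P,F)$ are $m_F^-(t)^2$ and $m_F^+(t)^2$. These differ at every $t$.

In both examples, every test that is exact for the rescalings of the two laws is trivial. For the rescalings of either law alone, Algorithm 2 is exact and satisfies (3) along every regular sequence.
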